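# Near-tight time bounds for the uniform-cost reverse selective obnoxious center problem on trees under the sum-type Hamming distance

Claude

*Autonomous unpublished manuscript*

**Abstract** In the reverse selective obnoxious center location problem, the edges of a network are lengthened within a budget so as to move the nearest customer away from a fixed facility. On a tree with $n$ edges and uniform costs, Etemad and Alizadeh solve the continuous and the integer model in linear time. We determine, up to logarithmic factors, how far this extends to the sum-type Hamming distance with uniform costs, where the budget limits the number of modified edges. Linear time is impossible: $\Omega(n\log n)$ steps are needed on a deterministic real RAM with the floor function and with division by integers only, a machine on which the two linear algorithms can be run. On the other hand, we compute the optimal values for all budgets, and an optimal solution for any one budget, in $\mathcal O(n\log^4 n)$ time on the same machine. To our knowledge, no subquadratic algorithm was known.

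**Keywords** Obnoxious center location · Reverse optimization · Hamming distance · Shortest path interdiction · Lower bound

**Mathematics Subject Classification** 90B80 · 90C27 · 90C35 · 68Q17

## 1 Introduction

An undesirable facility, such as a waste site, should lie far from the people it affects. Once it has been built, it can rarely be moved. A *reverse* location problem therefore keeps the facility where it is and spends a budget on changing the network. The difficulty of the problem depends strongly on how the changes are priced.

Alizadeh and Etemad (2016) solved the reverse obnoxious center problem in linear time when every vertex is a customer. Etemad and Alizadeh (2018) allowed an arbitrary customer set on a tree with $n$ edges. For costs proportional to the added length, they gave $\mathcal O(n^2)$ algorithms for continuous and for integer modifications, and reduced both bounds to $\mathcal O(n)$ for uniform costs. They also gave closed formulas for the Chebyshev and the bottleneck-type Hamming distance. The one cost measure for which they give no algorithm is the sum-type Hamming distance, where they note $\mathcal{NP}$-hardness for arbitrary costs. This raises the question of whether uniform costs again lead to linear time.

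The uniform-cost Hamming model has since been studied under the name of shortest path interdiction by upgrading edges. Zhang et al. (2021) solved it in $\mathcal O(n(\log n+K^3))$ time for a budget of $K$ edges, and Lei et al. (2023) improved this to $\mathcal O(nK^2)$. For finding the least budget that attains a prescribed distance, their bounds are $\mathcal O(n^4\log n)$ and $\mathcal O(n^3\log n)$, respectively; see also the recent account of Zhang et al. (2026). A direct evaluation of the standard recursion in Sect. 2 takes $\mathcal O(n^2)$ time, and we regard this as the bound to beat.

We prove that this model has complexity between $\Omega(n\log n)$ and $\mathcal O(n\log^4 n)$ on trees, with the budget part of the input. The lower bound holds on a deterministic real RAM that may take integer parts but divides only by integers. It therefore separates the Hamming model from both uniform-cost models of Etemad and Alizadeh. The upper bound shows that no polynomially stronger lower bound exists. The obstacle to a fast algorithm is that the cost functions of subtrees are not convex. We show that the corresponding lists of optimal values split into concave pieces which need attention only when they, or nearby pieces, are created, cut or destroyed.

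Several tools come from elsewhere. The lower bound rests on Ben-Or (1983), and Ben-Amram and Galil (2001) studied the transfer of such bounds to random access machines. Merging convex cost functions in search trees is due to Booth and Tarjan (1993). Lemma 3 below is a form of the monotonicity used in matrix searching (Aggarwal et al. 1987). Scheduling the disappearance of pieces is familiar from wavefront propagation and kinetic data structures (Hershberger and Suri 1999; Basch et al. 1999), and was applied to a dynamic program by Clifford et al. (2019). We also use heavy paths (Sleator and Tarjan 1983) and path copying (see Driscoll et al. 1989).

Section 2 states the model and its recursion. Section 3 contains the lower bound and a reduction for series-parallel graphs. The algorithm is developed in Sect. 4, and Sect. 5 lists what remains open.

## 2 Problem statement and preliminaries

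Let $T=(V,E)$ be a tree with $n$ edges, rooted at the facility $s$, and let $S_c\subseteq V\setminus\{s\}$ be a nonempty set of customers. Each edge $e$ has a length $\ell_e>0$ and may be lengthened by at most $\bar p_e\ge0$. We write $P(s,z)$ for the edge set of the path from $s$ to $z$, and $d_\ell(s,z)$ for its length.

Under the sum-type Hamming distance with uniform costs, at most $K$ edges may be modified. A modified edge may as well receive its full bound, so the optimal value is

$$
\rho(K)=\max_{F\subseteq E,\ |F|\le K}\ \min_{z\in S_c}\Big(d_\ell(s,z)+\sum_{e\in F\cap P(s,z)}\bar p_e\Big). \tag{1}
$$

We call (1) the *Hamming model*.

Nothing in this section or in Sect. 4 uses the sign of the lengths. We may therefore assume there that the customers are exactly the leaves. To arrange this, delete all branches without customers, and move every remaining inner customer to a new pendant edge of length and bound zero. This at most doubles $n$.

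For a subtree $H$ whose leaves are leaves of $T$, let $\rho_H(k)$ be the value (1) for budget $k$, with $F$ restricted to the edges of $H$ and $z$ to its leaves. Distances are still measured from $s$.

**Definition 1** A nondecreasing list $A=(A_0,\dots,A_m)$ is a *profile* of $H$ if $\rho_H(k)=A_{\min\{k,m\}}$ for all $k\ge0$.

The least number of modifications that attains a value $y$ on $H$ is then

$$
f_A(y)=\begin{cases}|\{j:A_j<y\}|&\text{if } y\le A_m,\\ \infty&\text{otherwise.}\end{cases} \tag{2}
$$

We regard a finite list as a sequence which equals $-\infty$ outside an interval of integers, its *domain*. The *lift* of a sequence $a$ by a *gain* $g\ge0$ is the sequence

$$
a'_j=\max\{a_j,\ a_{j-1}+g\}. \tag{3}
$$

A lift fixes the left end of the domain and moves its right end by one.

For profiles $A$ and $B$, let $\mu$ be the smaller of their last entries. Their *merge* consists of all entries of $A$ and $B$ that are smaller than $\mu$, in sorted order and with multiplicities, followed by $\mu$.

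**Lemma 1** *A leaf $z$ has the profile $(d_\ell(s,z))$. Adding the edge $e$ above the root of a subtree lifts its profile by $\bar p_e$. Uniting two edge-disjoint subtrees with a common root merges their profiles.*

*Proof* The first claim is clear. The two terms in (3) correspond to leaving $e$ unchanged and to modifying it. In a union, a value is attained exactly when it is attained in both parts, so the least cost is $f_A+f_B$. By (2), this is the cost function of the merge. $\square$

A profile obtained in this way has at most $|E(H)|+1$ entries. Lifts and merges take linear time, which gives the $\mathcal O(n^2)$ bound mentioned in the introduction.

## 3 Lower bounds for the Hamming model

### 3.1 The model on trees

The linear algorithm of Etemad and Alizadeh (2018) for integer modifications uses the floor function. A fair comparison must allow it too.

By a *floor RAM* we mean a deterministic machine that stores real numbers and adds, subtracts, multiplies, compares and takes integer parts at unit cost. It may also divide and use indirect addressing, provided that the divisor or address is the integer part of a stored number. The two uniform-cost algorithms of Etemad and Alizadeh divide only by integer counters, so they run in linear time on this machine.

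We use the following theorem of Ben-Or (1983). There are constants $c_1,c_2>0$ such that every algebraic computation tree deciding membership in a subset of $\mathbb R^N$ with $M$ connected components has depth at least $c_1\log M-c_2N$. The tree may use arbitrary real constants.

**The instances.** Fix $N$ and put $\sigma_j=\sum_{i=1}^j(N+1-i)$ for $0\le j\le N$. An instance depends on parameters $x\in(-1,1)^N$ and $0<\varepsilon<1/\sigma_N$, and has $2N+1$ edges.

- A path of $N$ edges leads from $s$ to a vertex $v$. Its $i$-th edge has length $1$ and bound $1+x_i$.
- Customers $z_0,\dots,z_N$ are attached to $v$. The edge $(v,z_j)$ has length $N+1-j-\varepsilon\sigma_j$ and bound $N+1$.
- The budget is $K=N$.

Let $X_j$ be the sum of the $j$ largest coordinates of $x$. If $j$ path edges are modified, it is best to take those with the largest bounds and to spend the rest of the budget on the $N-j$ shortest pendant edges. The nearest customer is then $z_j$. Hence

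$$
\rho(N)=2N+1+\max_{0\le j\le N}(X_j-\varepsilon\sigma_j). \tag{4}
$$

Put $c_j=\varepsilon(N+1-j)$. Let $W_\varepsilon$ be the set of all $x$ with

$$
\sum_i x_i=\sum_i c_i,\qquad \sum_i x_i^2=\sum_i c_i^2,\qquad \rho(N)\le 2N+1. \tag{5}
$$

The second equation already forces $x\in(-1,1)^N$. We claim that $W_\varepsilon$ consists of the $N!$ permutations of $c$.

These permutations satisfy (5) by (4). Conversely, let $x\in W_\varepsilon$ be sorted decreasingly. Summation by parts, using $X_N=\varepsilon\sigma_N$, gives

$$
0=\sum_j(c_j^2-x_j^2)=\sum_j(c_j-x_j)^2+2\sum_{j<N}(x_j-x_{j+1})(\varepsilon\sigma_j-X_j).
$$

By (4) and (5), all terms on the right are nonnegative. Thus $x=c$.

**Removing the floor function.** Suppose that a floor RAM decides whether $\rho(N)>2N+1$ in at most $\tau$ steps on all these instances. Its input numbers are affine functions of $(x,\varepsilon)$.

We unfold $\tau$ steps into a tree in which every stored number is a polynomial in $(x,\varepsilon)$. A comparison causes a branching. When the integer part of a polynomial $q$ is requested, let $q_0$ be the value of $q$ at the origin, and proceed as follows.

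- If $q_0$ is not an integer, return $\lfloor q_0\rfloor$.
- If $q_0$ is an integer, branch on whether $q\ge q_0$, and return $q_0$ or $q_0-1$ accordingly.

Every integer part is thus a constant on its branch. So are all divisors and addresses, and the stored numbers remain polynomials. Branches which divide by zero or have not halted after $\tau$ steps receive an arbitrary answer.

The unfolded tree is finite. By continuity, there is a neighborhood $U$ of the origin on which all its integer parts are correct. On instances with parameters in $U$, the tree agrees with the machine.

Now fix $\varepsilon$ so small that $(x,\varepsilon)\in U$ whenever $x$ satisfies the second equation of (5). Test the two equations of (5), write down the instance and run the unfolded tree. This is an algebraic computation tree of depth $\mathcal O(\tau+N)$ that decides $W_\varepsilon$. Since $W_\varepsilon$ has $N!$ components, $\tau=\Omega(N\log N)$.

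The objective value of a given edge set can be computed in linear time, so the bound also applies to finding a solution. This proves

**Theorem 1** *A floor RAM needs $\Omega(n\log n)$ steps in the worst case to find the optimal value, or an optimal solution, of the Hamming model for one given budget on trees with at most $n$ edges. This holds even for a path with a star at its end.*

### 3.2 The model on series-parallel graphs

The Hamming model is defined on any graph by using shortest path distances. A short reduction indicates why our algorithm is confined to trees.

Given real sequences $A,B,C$ indexed by $0,\dots,N$, consider the value

$$
\max_{i+j+k=N}(A_i+B_j+C_k). \tag{6}
$$

Deciding whether (6) is positive is, after reversing and negating $C$, the upper bound version of $(\max,+)$-convolution studied by Cygan et al. (2019). We know of no near-linear algorithm for it.

Adding the same affine function of the index to all three sequences changes (6) by a known constant. We may therefore assume that the sequences are positive and increasing.

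Join two vertices by $N+1$ internally disjoint two-edge paths of lengths $A_0,\dots,A_N$, and give every edge the bound $A_N$. With $i\le N$ modifications, the largest attainable distance between the two vertices is $A_i$. Build such networks for $B$ and $C$ as well, and put the three in series between $s$ and one customer. For $K=N$, the optimal value is (6). We obtain

**Proposition 1** *Computing (6) reduces in linear time to the Hamming model on two-terminal series-parallel graphs with $\mathcal O(N)$ edges and one customer.*

## 4 A near-linear algorithm for the Hamming model on trees

We evaluate the recursion of Lemma 1 without writing down most of the profiles.

Call a sequence *concave* if its increments $a_{j+1}-a_j$ are nonincreasing on its domain. Its entry $j$ places after the first equals the first entry plus the sum of the $j$ largest increments. By (3), *lifting a concave sequence keeps it concave, keeps its first entry, and adds $g$ to its multiset of increments.* General profiles behave very differently.

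*Example* Take a star with large bounds whose leaves $j=0,\dots,2N$ lie, up to a common constant, at distance $Nj$ for even $j$ and $Nj+N$ for odd $j$. Its profile starts with these distances. Hang it from a path whose bounds, read upwards, are $2N-1,2N-2,\dots,N$. By induction from (3), after $t$ lifts the increments between positions $t$ and $2N$ alternate between $2N-t$ and $t$. Every lift thus alters at least $N$ increments. Updating them individually takes quadratic time.

### 4.1 Concave blocks

Let the domain of a list $A$ be partitioned into nonempty intervals, called *blocks*. Under a lift by $g$, the new entry $j$ joins the block of the old entry $j-1$ if $A_{j-1}+g\ge A_j$, and the block of the old entry $j$ otherwise. Thus a block $[l,r]$ becomes $[l',r']$, where

$$
l'=\begin{cases}l+1&\text{if }A_l-A_{l-1}\le g,\\ l&\text{otherwise,}\end{cases}
\qquad
r'=\begin{cases}r+1&\text{if }A_{r+1}-A_r\le g,\\ r&\text{otherwise.}\end{cases} \tag{7}
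$$

If $l'>r'$, the block *vanishes*. The first and the last block never vanish, and a lift creates no block.

For instance, lifting $(0\mid5\mid6\mid12)$ by $3$ gives $(0\mid5,8\mid12,15)$, so the third block vanishes. A further lift by $4$ gives $(0\mid5,9,12\mid16,19)$.

**Definition 2** A concave sequence $a$ *supports* the block $[l,r]$ of $A$ if $a_j=A_j$ for $l\le j\le r$, and moreover $a_{l-1}\le A_{l-1}$ and $a_{r+1}\le A_{r+1}$.

Nothing is required further away from the block. This is what will let a support survive changes elsewhere in the list. If $A$ is concave on a block, then its restriction to that block is a support.

**Lemma 2** *Let $a$ support a block of $A$, and lift both sequences by $g$. If the block does not vanish, then $a'$ supports the new block of $A'$.*

*Proof* For $l\le j\le r+1$, Definition 2 and (3) give $a'_j\le A'_j$. Equality holds if $j$ belongs to the new block, because $A'_j$ then comes from an entry of the old block. Two inequalities remain to be checked.

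Suppose that $l'=l$. Then $a_{l-1}+g\le A_{l-1}+g<A_l=a_l$. Concavity gives $a_{l-2}+g\le a_{l-1}$, and therefore

$$a'_{l-1}=a_{l-1}\le A_{l-1}\le A'_{l-1}.$$

Suppose that $r'=r+1$. Then $a_{r+1}\le A_{r+1}\le A_r+g=a_r+g$. Concavity gives $a_{r+2}\le a_{r+1}+g$, and therefore

$$a'_{r+2}=a_{r+1}+g\le A_{r+1}+g\le A'_{r+2}.$$

Both arguments remain valid when entries outside $[l,r]$ equal $-\infty$. $\square$

The next lemma locates the boundary between two blocks without following it through the intermediate lifts.

**Lemma 3** *Let $a$ and $b$ initially have disjoint adjacent domains, with $a$ on the left, and apply the same lifts to both. At every stage there is a unique index $\beta=\beta(a,b)$ such that $\beta\in\operatorname{dom}a$, $\beta+1\in\operatorname{dom}b$, and*

$$
a_j\ge b_j\quad(j\le\beta),\qquad a_j<b_j\quad(\beta<j\le\max\operatorname{dom}b).
$$

*A lift by $g$ increases $\beta$ by one if $b_{\beta+1}-a_\beta\le g$, and leaves it unchanged otherwise.*

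*Proof* Initially $\beta=\max\operatorname{dom}a$. The inequality $\max\operatorname{dom}a<\max\operatorname{dom}b$ persists under lifts. Assume that $\beta$ exists before a lift.

For $j\le\beta$, (3) gives $a'_j\ge b'_j$. For $\beta+2\le j\le\max\operatorname{dom}b'$, we have $a_{j-1}<b_{j-1}$, and either $a_j<b_j$ or $a_j=-\infty$. Hence $a'_j<b'_j$.

It remains to consider $j=\beta+1$. We know that $a_\beta\ge b_\beta$ and $a_{\beta+1}<b_{\beta+1}$. If $a_\beta+g\ge b_{\beta+1}$, then $a'_j\ge a_\beta+g\ge b'_j$. Otherwise $b'_j\ge b_{\beta+1}>a'_j$. The new index has the stated properties in both cases, and uniqueness is immediate. $\square$

**Lemma 4** *Let $a,b,c$ initially have disjoint consecutive domains, in this order, and apply the same lifts to all three. Once $\beta(b,c)\le\beta(a,b)$ holds, it holds at all later stages.*

*Proof* By Lemma 3, $\beta(a,b)<\beta(b,c)$ holds exactly when some $j$ satisfies $b_j>a_j$ and $b_j\ge c_j$.

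Suppose that $j$ has this property after a lift by $g$. Choose $i\in\{j-1,j\}$ with $b'_j=b_i+(j-i)g$. Since $a'_j\ge a_i+(j-i)g$ and $c'_j\ge c_i+(j-i)g$, the index $i$ had the property before the lift. $\square$

### 4.2 Maintaining a profile

Let gains $g_1,\dots,g_h$ be known in advance, and let the *time* $t$ be the number of lifts performed so far. Starting with a one-entry list, we implement the following operations on a nondecreasing list $A$.

- **Lift** increases $t$ by one and lifts $A$ by $g_t$.
- **Insert**$(y)$ puts $y$ immediately before the first entry that is at least $y$.
- **Cap**$(y)$ does the same and discards all entries after the new one.
- **Query** returns the last entry, or the largest entry below a given number if there is one.

Insert and Cap are called *edits*. Their argument never exceeds the last entry. Let $q$ be the number of edits, and assume that $h,q=\mathcal O(n)$.

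An edit splits a block if necessary and makes the new entry a block of its own. Consequently, at most $1+2q$ blocks are ever created. By Lemma 2, $A$ is always concave on every block.

**Storing concave sequences.** Write $[t]=\{1,\dots,t\}$, and rank the indices in $[h]$ by decreasing gain, breaking ties arbitrarily. We store a subset of $[h]$ in a balanced binary tree of fixed shape over the ranks. Each node holds the number of members below it and the sum of their gains. Different trees may share nodes. By path copying, the trees of all the sets $[0],[1],\dots,[h]$ are built in $\mathcal O(h\log n)$ time.

A concave sequence created at time $t_0$ is stored as a pair $(x,D)$ with $D\subseteq[t_0]$. For each $t\ge t_0$, the pair represents the concave sequence with first entry $x$ and increments

$$\{g_i:i\in[t]\setminus D\}.$$

Passing from $t-1$ to $t$ lifts this sequence by $g_t$, so the pair needs no update. A single entry $y$ created at time $t$ is stored as $(y,[t])$.

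The node data of $[t]\setminus D$ are the differences of those of $[t]$ and $D$. Hence one simultaneous descent evaluates any entry, at any time $t_0\le t\le h$, in $\mathcal O(\log n)$ steps.

We can also restrict the sequence to a subinterval at time $t$. The retained increments are the members of $[t]\setminus D$ in an interval $Q$ of ranks, which is found by two descents. The restriction is stored by its first entry and the set

$$D'=(D\cap Q)\cup([t]\setminus Q).$$

The tree of $D'$ shares its subtrees inside $Q$ with $D$, and those outside $Q$ with $[t]$. Only the $\mathcal O(\log n)$ nodes on the two boundary paths are new.

**Records.** The blocks are kept in order in a balanced search tree. Each block $w$ has a *record*. When the record is made, it consists of the restrictions $a,b,c$ of $A$ to the left neighbor of $w$, to $w$, and to its right neighbor. They are placed on consecutive domains, and afterwards they are lifted implicitly. A missing neighbor is omitted.

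We maintain the following invariant. Each record uses its own origin for the indices, so positions in the whole list are never needed.

> **(I)** The sequences $a,b,c$ in the record of $w$ support the respective three blocks, and $w=[\beta(a,b)+1,\ \beta(b,c)]$. If a neighbor is missing, the corresponding end of $w$ is the end of $\operatorname{dom}b$.

A new record satisfies (I). By Lemma 3, binary search computes either value of $\beta$, for the present or any future time, in $\mathcal O(\log^2n)$ steps. Within the same bound we can *read* $w$, that is, obtain a pair $(x,D)$ for its current contents by restricting $b$.

When the record of a block with two neighbors is made, we also find the first time $t\le h$, if any, at which $\beta(b,c)\le\beta(a,b)$. By Lemma 4, this is a binary search over $t$, and it takes $\mathcal O(\log^3n)$ steps. The block is then entered in a doubly linked list for that time. The entry is removed if the record is replaced or the block is discarded.

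**Performing a lift.** Suppose that (I) holds before the lift. At each boundary of $w$, the two adjacent entries of $A$ agree with the sequences in the record. The rule in Lemma 3 therefore coincides with (7).

It follows that the record gives the correct new ends of $w$, even if $w$ or a neighbor vanishes in this lift. In particular, the blocks that vanish are exactly those listed for the new time. By Lemma 2, every surviving block can still be read from its record. The same lemma shows that (I) persists for every record none of whose blocks has vanished.

We thus increase $t$, delete the listed blocks, and make new records for their surviving neighbors. All contents needed for these records are read before any record is replaced. The cost is $\mathcal O(1)$, plus $\mathcal O(\log^3n)$ for each vanishing block.

**Performing a query or an edit.** Since $A$ is sorted, we can locate a number $y$ by descending the search tree of blocks. This reads $\mathcal O(\log n)$ blocks and is followed by a binary search within one block. A query therefore takes $\mathcal O(\log^3n)$ time.

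An edit *touches* the at most two blocks that contain an entry next to the new one. For every other block $[l,r]$ that is not discarded, the entries $A_{l-1},\dots,A_{r+1}$ remain the same, up to a common shift of indices. All its supports remain valid by Definition 2.

A record without a touched block lies entirely on one side of the edit. It is either discarded or still satisfies (I). Hence only the new block, the parts of the touched blocks and their neighbors need new records. We read the $\mathcal O(1)$ blocks required, split a block by restriction if necessary, and make these records in $\mathcal O(\log^3n)$ time. Each block discarded by Cap costs a further $\mathcal O(\log n)$.

A block vanishes or is discarded at most once. The final list has at most $1+h+q$ entries and can be output block by block. Summing up, we obtain

**Lemma 5** *If the gains are known in advance and $h,q=\mathcal O(n)$, then $h$ lifts and $q$ edits can be performed, and the final list output, in $\mathcal O((1+h+q)\log^3n)$ time. A query at any stage takes $\mathcal O(\log^3n)$ time.*

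### 4.3 The solution algorithm

At each inner vertex, call one child with a largest subtree *heavy* and the other children *light*. The edges to heavy children partition the vertices into *heavy paths*, each of which ends at a leaf. A root-to-leaf path contains $\mathcal O(\log n)$ light children.

**Algorithm 1** (solves the Hamming model on a tree)

*Step 1* Make the customers coincide with the leaves, and find the heavy paths. Apply Steps 2–4 to each heavy path after all paths hanging from it have been treated.

*Step 2* Let $z$ be the leaf of the path, and let $g_1,\dots,g_h$ be the bounds of its edges, read upwards. Initialize the structure of Sect. 4.2 with $A=(d_\ell(s,z))$.

*Step 3* Walk up the path. On reaching a vertex $u$, perform Lift. Then, for each light child $v$ of $u$:

- (a) lift the stored profile of $v$ explicitly by $\bar p_{(u,v)}$, obtaining $B$;
- (b) let $\mu$ be the smaller of the last entries of $A$ and $B$, and perform Cap$(\mu)$;
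- (c) perform Insert$(y)$ for every entry $y<\mu$ of $B$.

*Step 4* Output $A$ and store it as the profile of the top vertex of the path.

*Step 5* Read the values $\rho(0),\dots,\rho(n)$ from the profile of $s$.

*Step 6* For the given budget $K$, put $y_s=\rho(K)$ and scan the edges from the root downwards. At $e=(u,v)$, test whether the profile of the subtree rooted at $v$ has an entry in $[y_u-\bar p_e,\ y_u)$. If so, modify $e$ and put $y_v=y_u-\bar p_e$. Otherwise put $y_v=y_u$.

Steps 3(b) and 3(c) form the merge of $A$ and $B$. By Lemma 1, all profiles are correct.

For Step 6, let $A$ be the profile at $v$. By induction, the target $y_u$ is attainable in every branch below $u$. The least cost of attaining it in the branch through $e$ is

$$\min\{f_A(y_u),\ 1+f_A(y_u-\bar p_e)\}.$$

If $y_u$ does not exceed the last entry of $A$, then (2) shows that $f_A(y_u)-f_A(y_u-\bar p_e)$ is the number of entries in the tested interval. Step 6 therefore selects a minimizing term. If $y_u$ exceeds the last entry, then $e$ must be modified, and attainability places the last entry in the tested interval. The choice is again correct. Costs add over branches, so the resulting edge set attains $\rho(K)$ with the least possible number of edges, which is at most $K$.

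We turn to the running time. A light child $v$ causes at most as many edits as its subtree has vertices, plus one. The light subtrees hanging from one heavy path are disjoint, so $q=\mathcal O(n)$ on each path. Each vertex lies in $\mathcal O(\log n)$ light subtrees, so there are $\mathcal O(n\log n)$ edits in all. By Lemma 5, Steps 1–5 take $\mathcal O(n\log^4n)$ time.

For Step 6, we keep a log of the memory changes made on each heavy path and undo them while descending that path. This restores the required profiles in the right order, within the time already spent. One query per edge adds $\mathcal O(n\log^3n)$. The input numbers are only added, subtracted and compared. We have proved

**Theorem 2** *For the Hamming model on a tree with $n$ edges, uniform costs and arbitrary modification bounds, a floor RAM computes the optimal values for all budgets, together with an optimal solution for one given budget, in $\mathcal O(n\log^4n)$ time.*

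By (2), the profile of $s$ also gives the least budget that attains a prescribed distance. Moreover, replacing $\ell$ by $-\ell$ turns (1) into the problem of shortening at most $K$ edges so as to minimize the distance to the farthest customer. This is a uniform-cost case of the reverse selective center problem considered by Etemad and Alizadeh (2017).

**Corollary 1** *On trees with uniform costs under the sum-type Hamming distance, the minimum-budget version of (1) and the reverse selective center problem are both solvable in $\mathcal O(n\log^4n)$ time.*

## 5 Concluding remarks

On a floor RAM, the linear-time results of Etemad and Alizadeh (2018) for uniform costs cannot be extended to the sum-type Hamming distance. On trees, however, the loss is only polylogarithmic. We have not closed the gap of $\log^3n$ between Theorems 1 and 2.

Our algorithm uses uniform costs in an essential way, since a lift must connect only neighboring entries of a profile. We do not know whether near-linear time remains possible when every cost is $1$ or $2$. By Proposition 1, an extension to series-parallel graphs would give a near-linear algorithm for (6). Cactus graphs are a natural intermediate case.

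## References

- Aggarwal A, Klawe MM, Moran S, Shor P, Wilber R (1987) Geometric applications of a matrix-searching algorithm. *Algorithmica* 2:195–208
- Alizadeh B, Etemad R (2016) Linear time optimal approaches for reverse obnoxious center location problems on networks. *Optimization* 65:2025–2036
- Basch J, Guibas LJ, Hershberger J (1999) Data structures for mobile data. *J Algorithms* 31:1–28
- Ben-Amram AM, Galil Z (2001) Topological lower bounds on algebraic random access machines. *SIAM J Comput* 31:722–761
- Ben-Or M (1983) Lower bounds for algebraic computation trees. In: *Proceedings of the 15th ACM Symposium on Theory of Computing*, pp 80–86
- Booth H, Tarjan RE (1993) Finding the minimum-cost maximum flow in a series-parallel network. *J Algorithms* 15:416–446
- Clifford R, Gawrychowski P, Kociumaka T, Martin DP, Uznański P (2019) RLE edit distance in near optimal time. In: *Proceedings of the 44th International Symposium on Mathematical Foundations of Computer Science*
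- Cygan M, Mucha M, Węgrzycki K, Włodarczyk M (2019) On problems equivalent to (min,+)-convolution. *ACM Trans Algorithms* 15(1):14
- Driscoll JR, Sarnak N, Sleator DD, Tarjan RE (1989) Making data structures persistent. *J Comput Syst Sci* 38:86–124
- Etemad R, Alizadeh B (2017) Some variants of reverse selective center location problem on trees under the Chebyshev and Hamming norms. *Yugosl J Oper Res* 27:367–384
- Etemad R, Alizadeh B (2018) Reverse selective obnoxious center location problems on tree graphs. *Math Methods Oper Res* 87:431–450
- Hershberger J, Suri S (1999) An optimal algorithm for Euclidean shortest paths in the plane. *SIAM J Comput* 28:2215–2256
- Lei Y, Shao H, Wu T, Liu P (2023) An accelerating algorithm for maximum shortest path interdiction problem by upgrading edges on trees under unit Hamming distance. *Optim Lett* 17:453–469
- Sleator DD, Tarjan RE (1983) A data structure for dynamic trees. *J Comput Syst Sci* 26:362–391
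- Zhang Q, Guan X, Wang H, Pardalos PM (2021) Maximum shortest path interdiction problem by upgrading edges on trees under Hamming distance. *Optim Lett* 15:2661–2680
- Zhang Q, Wang Y, Li X, Jia J, Guan X, Pardalos PM (2026) The restricted inverse optimal value problem on shortest path under $l_\infty$ norm on trees. arXiv:2610.23710
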